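\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{State Estimation in the Loop on AC Radial Feeders: Only the First and the Last Voltmeter\\ Change the Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the error exponent of optimal power flow (OPF) with state estimation in the loop depends on the voltmeters available under exact AC power flow. The setting is a lossy single-phase radial feeder with controllable injections and pseudo-measurements at every bus, Gaussian measurement noise, and loads drawn independently over time from an unknown distribution. Error is the squared distance to the equilibrium of a strongly monotone, regularized primal-dual loop with perfect voltage feedback. If some bus is unmetered, we assume that a voltage limit can bind at such a bus. Over $T$ iterations, the least worst-case total error of any controller is $O(\log T)$ if all buses are metered, $T^{1/2+o(1)}$ if some but not all are, and $T^{1-o(1)}$ if none is. Under linear power flow it is $O(\log T)$ in all three cases. Even for constant loads, one missing voltmeter gives the loop an error floor at small step sizes, for every memoryless estimator of bounded mean-square error. The middle rate is attained through an exact differential identity that expresses every squared voltage magnitude in terms of the injections and any one voltage magnitude.
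\end{abstract}

\begin{IEEEkeywords}
optimal power flow, state estimation, feedback control, lower bounds, AC power flow, sensor placement.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{F}{eedback} methods for optimal power flow (OPF) use measured voltages in place of computed ones \cite{bolognani,pursuit}. Few buses of a distribution feeder carry a voltmeter, so most of these voltages have to be estimated. An operator therefore needs to know how much accuracy the missing meters cost, and whether a better algorithm could recover it.

Guo, Zhou, Zhao, Chen and Summers \cite{guo} place a weighted least squares (WLS) state estimator inside a primal-dual OPF iteration. It combines a few voltmeters with noisy pseudo-measurements of all injections. They state a steady-state mean-square error of the order of the step size, relative to the solution of a linearized problem. They also emphasize a tradeoff between sensing and performance, and leave both sensor placement and the analysis under nonlinear power flow open.

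The closest analyses that we know also rely on linear models. They treat Kalman filters \cite{picallo}, simultaneous estimation and optimization \cite{guo2}, and random, decision-dependent disturbances \cite{lauand}. The upper bound in \cite{lauand} has a measurement term that does not vanish with the step size, but an upper bound cannot show that no estimator removes this term. Work on measurement selection \cite{mora,chen,zhang} seeks to enforce or certify limits over a set of possible injections. Inverter probing can identify loads under AC power flow when the loads stay fixed during the probe \cite{bhela}. To our knowledge, no lower bound on the convergence rate of arbitrary controllers is known for a partially metered AC feeder.

In this paper we give such bounds, together with controllers that match their exponents. The results concern lossy single-phase radial feeders with control at every bus. They assume a strongly monotone loop and, for the lower bounds, a limit that can bind at an unmetered bus. The contributions are as follows.
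\begin{itemize}
\item[1)] We show that an error proportional to the step size does not carry over to the AC equilibrium once a single voltmeter is missing. Among all memoryless estimators with mean-square error at most $\alpha$, the least steady-state error at small step sizes is $\exp(-\Theta(\ln\alpha/\ln\ln\alpha))$ for large $\alpha$ (Theorem~\ref{th:floor}).
\item[2)] For independently fluctuating loads, we find the exponent of the total error over $T$ iterations, for every placement of voltmeters and with no restriction on the controller. It is $1$ with no meter, $1/2$ with any nonempty proper subset of the buses metered, and $0$ with all buses metered (Theorem~\ref{th:main}).
\item[3)] We prove that each squared voltage magnitude is a finite sum of derivatives of polynomials in the injections and one arbitrarily chosen voltage magnitude (Theorem~\ref{th:id}). The identity survives averaging over unknown loads, which is why one meter suffices for the exponent $1/2$.
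\end{itemize}

Several tools are borrowed. Unbiased estimation of a function of a Gaussian mean, and its failure for functions that are not entire, is treated by Stefanski \cite{stefanski}. Lower bounds by moment matching follow \cite{lepski,cai}; see \cite{pensky} for linear functionals in deconvolution. The principle that an uninformative optimal action forces a $\sqrt T$ loss comes from dynamic pricing and adaptive control \cite{broder,ziemann}. The proof of Theorem~\ref{th:id} uses Hochster's splitting of monomial rings \cite{hochster}, and was suggested by the semisimplicity of direct images of $D$-modules under finite maps \cite{kallstrom}, although it does not invoke that theory.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:res} states the results. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Optimal Power Flow with Partial Metering}\label{sec:model}

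\subsection{System Modelling}

The feeder is a tree on $\{0\}\cup\cN$, where $\cN=\{1,\dots,N\}$. The substation $0$ has voltage $V_0=1$, and bus $1$ is its only neighbor. We write $l\sim j$ for adjacent buses and $j^-$ for the parent of $j$. Line $\{j,l\}$ has admittance $\gamma_{jl}$, with positive resistance and nonnegative reactance, and $\gamma_j:=\gamma_{jj^-}$. There are no shunts. With $\imath=\sqrt{-1}$, the injections are
\begin{equation}\label{eq:pf}
s_j=p_j+\imath q_j=V_j\sum_{l\sim j}\bar\gamma_{jl}(\bar V_j-\bar V_l),\quad j\in\cN .
\end{equation}
Put $z=(p,q)\in\mathbb R^{2N}$. Let $\Omega\ni0$ be a connected open set on which \eqref{eq:pf} has a real-analytic solution $V(z)$ with nonzero entries and $V(0)=(1,\dots,1)$. The implicit function theorem provides such a set. Since $V(\cdot)$ is a right inverse of \eqref{eq:pf}, it is a local diffeomorphism. We write $v_j(z)=|V_j(z)|^2$.

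At iteration $k$ the injection is $z^k=u^k+d^k$, where $u^k\in\cZ$ is the set-point and $d^k\in\cD$ is the uncontrolled load. The sets $\cZ,\cD\subset\mathbb R^{2N}$ are compact and convex with nonempty interior, and $\cZ+\cD\subset\Omega$. The $d^k$ are independent with a common unknown law $\pi$ on $\cD$. A constant load $d$ corresponds to the point mass $\pi=\delta_d$.

\subsection{OPF Formulation and the Ideal Loop}

We seek a low cost $C(u)$ subject to limits $v_{\min}<v_{\max}$ on the mean-square voltages
\[
G_\pi(u)=\int v(u+d)\,\pi(\mathrm dd).
\]
Averaged limits of this kind appear in \cite{wang}. For a constant load they are the usual limits. Write them as $g(G_\pi(u))\le0$, where $g(w)=(v_{\min}\mathbf 1-w,\;w-v_{\max}\mathbf 1)$. Let $\mu=(\mu^{\rm lo},\mu^{\rm up})$ be the multipliers, $\lambda=\mu^{\rm lo}-\mu^{\rm up}$, and $x=(u,\mu)\in\mathcal X:=\cZ\times\mathbb R_+^{2N}$.

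As in \cite{pursuit,guo}, the primal step uses a fixed sensitivity matrix $H\in\mathbb R^{N\times2N}$, and the dual step uses a regularization parameter $\eta>0$. Perfect voltage feedback gives the mapping
\[
\Phi_\pi(x)=\begin{bmatrix}\nabla C(u)-H^\top\lambda\\ \eta\mu-g(G_\pi(u))\end{bmatrix}.
\]

\begin{assumption}\label{as:mono}
The cost $C$ is strongly convex with Lipschitz gradient, and $H$ has rank $N$. For some $M>0$, every $\Phi_\pi$ is $M$-strongly monotone on $\mathcal X$.
\end{assumption}

The monotonicity holds if $C$ is $\kappa$-strongly convex and $\|Dv-H\|^2<2\kappa\eta$ on $\cZ+\cD$. The mappings $\Phi_\pi$ also have a common Lipschitz constant $L$.

Our benchmark is the unique fixed point $x^*(\pi)=(u^*(\pi),\mu^*(\pi))$ of $x\mapsto[x-\epsilon\Phi_\pi(x)]_{\mathcal X}$, where the brackets denote projection. It is characterized by
\begin{equation}\label{eq:kkt}
\begin{aligned}
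u^*&=\arg\min_{u\in\cZ}\{C(u)-(\lambda^*)^\top Hu\},\\
\eta\mu^*&=[g(G_\pi(u^*))]_+ .
\end{aligned}
\end{equation}
If $v$ were affine with Jacobian $H$, this would be the regularized saddle point studied in \cite{guo}. Adding the variational inequalities for two laws gives
\begin{equation}\label{eq:lip}
\|x^*(\pi)-x^*(\pi')\|\le\tfrac{\sqrt2}{M}\max_{\cZ}\|G_\pi-G_{\pi'}\|.
\end{equation}

\subsection{State Estimation in the Loop}

Voltmeters are installed on a set $\cS\subseteq\cN$. Following \cite{guo}, each iteration supplies their readings and pseudo-measurements of all injections:
\begin{equation}\label{eq:meas}
y^k=h(z^k)+\xi^k,\qquad h(z)=\big(z,(|V_m(z)|)_{m\in\cS}\big).
\end{equation}
The $\xi^k$ are independent of each other and of the loads. They are centered Gaussian with a known diagonal covariance $\Sigma\succ0$.

A \emph{snapshot estimator} is a measurable map $\hat v$ from one measurement vector to $\mathbb R^N$. Starting from a fixed $x^1\in\mathcal X$, the loop of \cite{guo} with this estimator is
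\begin{equation}\label{eq:loop}
\begin{aligned}
u^{k+1}&=\big[u^k-\epsilon_k(\nabla C(u^k)-H^\top\lambda^k)\big]_{\cZ},\\
\mu^{k+1}&=\big[\mu^k+\epsilon_k\big(g(\hat v(y^k))-\eta\mu^k\big)\big]_+ .
\end{aligned}
\end{equation}

The lower bounds need an unmetered voltage to be relevant.

\begin{assumption}\label{as:bind}
If $\cS\ne\cN$, there are $i\in\cN\setminus\cS$ and $d_0\in\operatorname{int}\cD$ such that $u_0:=u^*(\delta_{d_0})$ is interior to $\cZ$ and one of the two multipliers of bus $i$ in $\mu^*(\delta_{d_0})$ is positive.
\end{assumption}

For example, let $C(u)=\frac\kappa2\|u-u^\circ\|^2$ with $u^\circ\in\operatorname{int}\cZ$, and let $v_i(u^\circ+d_0)$ violate a limit. Then both assumptions hold for large $\kappa$ and any $H$ of rank $N$, because $u_0\to u^\circ$ by \eqref{eq:kkt}.

\section{Limits of Estimation Feedback}\label{sec:res}

Put $\ell(t)=\ln t/\ln\ln t$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend on the data of Section~\ref{sec:model}, including the feeder and $\cS$, but not on $\pi$, the estimator, the controller, the step size or the horizon.

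\subsection{Convergence Analysis for Snapshot Estimators}

Let $\mathcal V_\alpha$ be the set of snapshot estimators such that
\[
\E\|\hat v(h(z)+\xi)-v(z)\|^2\le\alpha\quad\text{for all }z\in\cZ+\cD .
\]
This is the counterpart of Assumption~4 of \cite{guo}. For a constant step size $\epsilon$ and constant loads, define the steady-state error of \eqref{eq:loop} by
\[
J(\hat v,\epsilon)=\sup_{d\in\cD}\;\limsup_{k\to\infty}\E\|x^k-x^*(\delta_d)\|^2 .
\]

\begin{theorem}\label{th:floor}
Let Assumptions~\ref{as:mono} and~\ref{as:bind} hold. If $\cS=\cN$, some snapshot estimator has $J(\hat v,\epsilon)=O(\epsilon)$. If $\cS\ne\cN$, then for all sufficiently large $\alpha$ and all $0<\epsilon\le\alpha^{-2}$,
\[
e^{-K\ell(\alpha)}\le\inf_{\hat v\in\mathcal V_\alpha}J(\hat v,\epsilon)\le e^{-c\ell(\alpha)} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:floor}.
\end{proof}

The classes $\mathcal V_\alpha$ increase with $\alpha$. Hence, with one meter missing, every estimator of bounded mean-square error has $\liminf_{\epsilon\to0}J(\hat v,\epsilon)>0$. This includes WLS over $\cZ+\cD$ followed by an exact power flow solution. Reducing the step size suppresses variance but leaves bias. The $O(\epsilon)$ calculation in \cite{guo} does not show this effect because it omits the cross terms that carry the bias.

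\subsection{Convergence Analysis for Arbitrary Controllers}

If the load is constant, a controller with memory avoids the floor by averaging the pseudo-measurements. We now allow arbitrary memory and let the load fluctuate.

A \emph{controller} is any measurable, possibly randomized rule that chooses $u^k\in\cZ$ from $u^1,y^1,\dots,u^{k-1},y^{k-1}$. It knows the horizon $T$ and all the data except $\pi$. The least worst-case total error is
\[
R_T=\inf_{\text{controllers}}\;\sup_\pi\;\sum_{k=1}^T\E\|u^k-u^*(\pi)\|^2 .
\]

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:mono} and~\ref{as:bind}, the following hold for all sufficiently large $T$.
\begin{itemize}
\item[(a)] If $\cS=\cN$, then $R_T\le K\ln T$.
\item[(b)] If $\emptyset\ne\cS\ne\cN$, then for every $\beta>0$ there is a constant $K_\beta$, independent of $T$, with
\[
\sqrt T\,e^{-K\ell(T)}\le R_T\le K_\beta T^{1/2+\beta}.
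\]
\item[(c)] If $\cS=\emptyset$, then $Te^{-K\ell(T)}\le R_T\le Te^{-c\ell(T)}$.
\end{itemize}
If $v$ is replaced by an affine map, the bound in (a) holds for every $\cS$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

One voltmeter at an arbitrary bus thus gives the same exponent as $N-1$ voltmeters. The upper bounds in (a) and (c) are attained by \eqref{eq:loop} with decreasing step sizes. The controller for (b) first probes the feeder on a grid of set-points.

\subsection{Estimation Error Analysis}

Polynomials in $h(z)$ have unbiased estimators under Gaussian noise. The lower bounds come from the fact that an unmetered voltage is not such a polynomial.

\begin{lemma}\label{lem:twin}
For each $i\in\cN$ there are $V',V''\in\mathbb C^N$ with the same injections \eqref{eq:pf}, such that $|V'_j|=|V''_j|$ for $j\ne i$ and $|V'_i|\ne|V''_i|$.
\end{lemma}

These two states may be far from normal operation. They nevertheless restrict polynomial approximation on every ball in $\Omega$. Let $\|f\|_{\cB}=\max_{\cB}|f|$, and let $\Lip(f)$ be the Lipschitz constant of $f$ on $\cZ+\cD$.

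\begin{lemma}\label{lem:poly}
Let $i\in\cN\setminus\cS$ and let $\cB\subset\Omega$ be a closed ball. There is a constant $K$ such that, for every $n\ge1$ and every real polynomial $P$ of degree at most $n$, the function $f=P\circ h-v_i$ satisfies
\[
1+\Lip(f)\le K^n\|f\|_{\cB}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{ap:lem}. The obstruction disappears if we may also differentiate with respect to the injections. For a multi-index $a$, let $\partial^a$ be the corresponding derivative in $z$.

\begin{theorem}\label{th:id}
For any buses $i,m\in\cN$ there are finitely many real polynomials $P_a$ such that
\begin{equation}\label{eq:id}
v_i(z)=\sum_a\partial^a\big[P_a(z,v_m(z))\big],\qquad z\in\Omega .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:id}.
\end{proof}

\begin{remark}
The derivatives in \eqref{eq:id} act on the composite functions, and they are neither multiplied nor divided afterwards. Integration against an unknown $\pi$ therefore gives
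\begin{equation}\label{eq:avg}
G_{\pi,i}(u)=\sum_a\partial_u^a\int P_a(u+d,v_m(u+d))\,\pi(\mathrm dd).
\end{equation}
Each integral has an unbiased estimator based on the pseudo-measurements and the meter at $m$. No load has to occur twice.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

Take the path $0$--$1$--$2$ with unit admittances and $\cS=\{1\}$. The voltage vectors $(1,-\frac12)$ and $(-1,-\frac32)$ both have injections $(\frac32,\frac34)$ and $|V_1|=1$. Their values of $v_2$ are $\frac14$ and $\frac94$. This is an instance of Lemma~\ref{lem:twin}. The feeder never visits these states in our lower bounds. All loads stay in $\cD$, which may be arbitrarily small.

For a single line, write $\bar s_1/\gamma_1=a+\imath b$. Then
\[
v_1=\tfrac12+a+\sqrt{\tfrac14+a-b^2}=1+2a-a^2-b^2+O(|s_1|^3).
\]
To second order, inserting pseudo-measurements with variances $\sigma_p^2,\sigma_q^2$ causes a bias of $-(\sigma_p^2+\sigma_q^2)/|\gamma_1|^2$. Its size is about $6\times10^{-4}$ when the noise in the voltage drop is $0.025$ p.u. The floor can thus be numerically small, and the regimes of Theorem~\ref{th:main} may separate only at long horizons.

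\section{Conclusions and Outlooks}\label{sec:con}

Under Assumptions~\ref{as:mono} and~\ref{as:bind}, a partially metered AC feeder cannot achieve the rates that a linear model predicts. Snapshot estimators leave an error floor, and with fluctuating loads no controller has a total error exponent below $1/2$. A single voltmeter attains that exponent. The following questions remain open:
\begin{itemize}
\item the dependence of the constants, and of the order of \eqref{eq:id}, on $N$ and on the meter locations;
\item lower bounds when phasors, line flows or the substation power are added to \eqref{eq:meas};
\item meshed or multi-phase networks, and control at only some buses;
\item rates relative to the unregularized AC optimum in place of the equilibrium \eqref{eq:kkt}.
\end{itemize}

\appendices

\section{Proofs of Lemmas~\ref{lem:twin} and~\ref{lem:poly}}\label{ap:lem}

With $W_j=V_j\bar V_{j^-}$, equation \eqref{eq:pf} reads
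\begin{equation}\label{eq:W}
s_j=\bar\gamma_j(v_j-W_j)+\sum_{l:\,l^-=j}\bar\gamma_l(v_j-\bar W_l).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:twin}]
Both vectors will vanish off the path from $0$ to $i$, so their injections vanish there too. Put
\[
w_i=\Big(\bar\gamma_i+\sum_{l:\,l^-=i}\bar\gamma_l\Big)\Big/\bar\gamma_i .
\]
This is nonzero because admittances have positive real part. Moving up the path, put $w_{j^-}=-\bar\gamma_j\bar w_j/\bar\gamma_{j^-}$ as long as $j^-\ne0$. By \eqref{eq:W}, adding a real number $t$ to $v_i$ and $tw_j$ to each $W_j$ on the path changes no $s_j$, $j\in\cN$.

Fix $t>0$ with $t|w_j|\le2$ along the path. For each path bus $j\ne0,i$, choose $W_j$ with $|W_j|=|W_j+tw_j|=1$. Choose $W_i$ with $|W_i+tw_i|^2-|W_i|^2=t$, which is possible since $w_i\ne0$. Along the path define
\[
V'_j=W_jV'_{j^-},\qquad V''_j=(W_j+tw_j)V''_{j^-}.
\]
All path buses above $i$ have magnitude one. Hence the products $V_j\bar V_{j^-}$ take the prescribed values, and $|V''_i|^2=|V'_i|^2+t$.
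\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
We first record a coefficient bound. Fix a segment or circular arc in $\mathbb C$. A polynomial of degree at most $D\ge1$ that is bounded by $1$ on it has coefficients of total modulus at most $K^D$. To see this, take nodes $\zeta_0,\dots,\zeta_D$ on it with $|\zeta_a-\zeta_b|\ge c|a-b|/D$. The coefficients of the $a$th Lagrange polynomial have total modulus at most $K^DD^D/(a!(D-a)!)\le(2eK)^D$. Interpolation in each variable extends the bound to products of segments and arcs.

Write $V_j=\rho_je^{\imath\theta_j}$. By \eqref{eq:pf}, $f$ is the restriction of a globally defined function $F(\rho,\theta)$. It is a polynomial of degree at most $2n$ in each $\rho_j$ and a trigonometric polynomial of degree at most $n$ in each $\theta_j$. The set $V(\cB)$ contains a box in these coordinates. Apply the coefficient bound to $F\prod_je^{\imath n\theta_j}$, a polynomial in the $\rho_j$ and $e^{\imath\theta_j}$. It follows that $F$ and its gradient are at most $K^n\|f\|_{\cB}$ on any fixed bounded range of $\rho$.

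This bounds $\Lip(f)$, since $\rho$ and $\theta$ have bounded derivatives on the compact convex set $\cZ+\cD$. At the two states of Lemma~\ref{lem:twin} the arguments of $P$ agree, so the values of $F$ differ by a fixed nonzero number. Thus also $1\le K^n\|f\|_{\cB}$.
\end{proof}

\section{Proof of Theorem~\ref{th:floor}}\label{ap:floor}

\subsection{Upper Bounds}

Suppose $\hat v\in\mathcal V_\alpha$ has bias of norm at most $b$ on $\cZ+\cD$. For any $\pi$, the loop is $x^{k+1}=[x^k-\epsilon_k(\Phi_\pi(x^k)+e^k)]_{\mathcal X}$. Given the past, $e^k$ has mean of norm at most $\sqrt2\,b$ and second moment at most $K(1+\alpha)$.

Let $\Delta_k=\|x^k-x^*(\pi)\|$ and $a_k=\E\Delta_k^2$. Nonexpansiveness of the projection gives
\begin{align*}
a_{k+1}\le{}&(1-2M\epsilon_k+2L^2\epsilon_k^2)a_k\\
&+2\sqrt2\,\epsilon_kb\sqrt{a_k}+K\epsilon_k^2(1+\alpha).
\end{align*}
For $\epsilon_k\le M/(4L^2)$, Young's inequality yields
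\[
a_{k+1}\le(1-M\epsilon_k)a_k+K\epsilon_kb^2+K\epsilon_k^2(1+\alpha).
\]
A constant step in this range therefore gives
\begin{equation}\label{eq:const}
\limsup_k a_k\le K\big(b^2+\epsilon(1+\alpha)\big).
\end{equation}
The steps $\epsilon_k=2/(M(k+8L^2/M^2))$ give, by induction,
\begin{equation}\label{eq:dim}
a_k\le K\big(b^2+(1+\alpha)/k\big).
\end{equation}

For a real polynomial $P$ put $\widehat P(y)=\E P(y+\imath\xi')$, where $\xi'$ is an independent copy of $\xi$. This is a real polynomial. The law of $\xi+\imath\xi'$ is invariant under multiplication by $e^{\imath\theta}$, so
\begin{equation}\label{eq:unb}
\E\widehat P(w+\xi)=P(w)\quad\text{for all }w.
\end{equation}
If $\cS=\cN$, each $v_j$ is the square of an entry of $h$. It then has an unbiased estimator of bounded variance, and \eqref{eq:const} gives $J=O(\epsilon)$.

For general $\cS$ we use the Bernstein--Walsh--Siciak theorem \cite{siciak}: a function that is real-analytic near a convex body is approximated on that body, by polynomials of degree at most $n$, with uniform error at most $Ke^{-cn}$. Apply it to each $v_j$ on $\cZ+\cD$. By the coefficient bound of Appendix~\ref{ap:lem}, the coefficients of each approximant $P$ have total modulus at most $K^n$. Thus
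\[
\E\widehat P(h(z)+\xi)^2\le K^n\,\E(1+\|\xi\|+\|\xi'\|)^{2n}\le(Kn)^n .
\]
For $n=\lfloor\ell(\alpha)/2\rfloor$ the right side is $\alpha^{1/2+o(1)}$. Hence, for large $\alpha$,
\begin{equation}\label{eq:good}
\text{some }\hat v\in\mathcal V_\alpha\text{ has }b\le e^{-c\ell(\alpha)}.
\end{equation}
The upper bound follows from \eqref{eq:const} and $\epsilon\le\alpha^{-2}$.

\subsection{Gaussian Expansion}

The likelihood ratio of $w+\xi$ with respect to $\xi$ is
\[
\Psi_w(\xi)=\exp\big(w^\top\Sigma^{-1}\xi-\tfrac12w^\top\Sigma^{-1}w\big).
\]
It satisfies $\E\Psi_w\Psi_{w'}=\exp(w^\top\Sigma^{-1}w')$. Consequently $w\mapsto\Psi_w$ is Lipschitz from bounded sets into $L^2$. Its homogeneous Taylor terms in $w$ are orthogonal, and the term of degree $j$ has squared norm $(w^\top\Sigma^{-1}w)^j/j!$. For $w$ in a fixed bounded set, the Taylor polynomial $\Psi^n_w$ of degree $n\ge1$ therefore satisfies
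\begin{equation}\label{eq:tail}
\|\Psi_w-\Psi_w^n\|_{L^2}\le\tau_n:=(K/n)^{n/2}.
\end{equation}
If $n=\lceil2\ell(X)\rceil$ and $X\to\infty$, then $\tau_n=X^{-1+o(1)}$ and $K^n=X^{o(1)}$.

\subsection{Lower Bound}

Here and in Appendix~\ref{ap:main} we take the positive multiplier in Assumption~\ref{as:bind} to be $\mu_i^{\rm lo}$. The other case differs only in signs. Put $z_0=u_0+d_0$. Fix $\hat v\in\mathcal V_\alpha$ with $\alpha\ge1$. We may assume $J:=J(\hat v,\epsilon)\le1$.

\emph{Step 1: the equilibria fill a ball.} For $z$ near $z_0$, put $\mu(z)=[g(v(z))]_+/\eta$, and let $u(z)$ be the corresponding minimizer in \eqref{eq:kkt}. The load $d(z)=z-u(z)$ is continuous in $z$ and equals $d_0$ at $z_0$. So there is a closed ball $\cB$ about $z_0$ on which $d(z)\in\cD$ and $\mu_i^{\rm lo}(z)$ lies in a compact interval $I\subset(0,\infty)$. By \eqref{eq:kkt}, $x^*(\delta_{d(z)})=(u(z),\mu(z))$.

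\emph{Step 2: the mean estimate is nearly polynomial.} For $z\in\cZ+\cD$,
\[
\E\hat v_i(h(z)+\xi)=\E\big[\hat v_i(h(z_0)+\xi)\,\Psi_{h(z)-h(z_0)}(\xi)\big].
\]
Replacing $\Psi$ by $\Psi^n$ turns the right side into $P(h(z))$, with $\deg P\le n$. Let $f=P\circ h-v_i$. By Cauchy--Schwarz and \eqref{eq:tail},
\begin{equation}\label{eq:bias}
\big|\E\hat v_i(h(z)+\xi)-v_i(z)-f(z)\big|\le K\sqrt\alpha\,\tau_n .
\end{equation}

\emph{Step 3: the average drift is small.} Fix $z\in\cB$ and run the loop with load $d(z)$. Let $\vartheta_k$ be the lower multiplier of bus $i$, so that
\[
\vartheta_{k+1}=[\vartheta_k+\epsilon Y_k]_+,\qquad Y_k=v_{\min}-\hat v_i(y^k)-\eta\vartheta_k .
\]
Fix a smooth function $\chi$ that vanishes on $(-\infty,0]$, with $\chi'$ compactly supported and equal to $1$ on $I$. Then $\chi(\vartheta_{k+1})=\chi(\vartheta_k+\epsilon Y_k)$ and $\E Y_k^2\le K(\alpha+a_k)$. Since $\chi$ is bounded, Taylor's formula and telescoping give
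\begin{equation}\label{eq:drift}
\limsup_{T\to\infty}\Big|\frac1T\sum_{k\le T}\E[\chi'(\vartheta_k)Y_k]\Big|\le K\epsilon\alpha .
\end{equation}

The quantities $v_{\min}-v_i(z^k)-\eta\vartheta_k$ and $\chi'(\vartheta_k)-1$ vanish at the equilibrium, so both are at most $K\Delta_k$ in modulus. Also $|f(z^k)-f(z)|\le\Lip(f)\Delta_k$. By \eqref{eq:bias} and Lemma~\ref{lem:poly},
\begin{align*}
&\big|\chi'(\vartheta_k)\E[Y_k\mid x^k]+f(z)\big|\\
&\qquad\le K\big(1+\Lip(f)+|f(z)|\big)\Delta_k+K\sqrt\alpha\,\tau_n\\
&\qquad\le K^n\|f\|_{\cB}\Delta_k+K\sqrt\alpha\,\tau_n .
\end{align*}
Take expectations, average over $k$, use \eqref{eq:drift}, and maximize over $z\in\cB$. This gives
\[
\|f\|_{\cB}\le K^n\|f\|_{\cB}\sqrt J+K\sqrt\alpha\,\tau_n+K\epsilon\alpha .
\]
Dividing by $\|f\|_{\cB}\ge K^{-n}$, we obtain
\[
1\le K^n\big(\sqrt J+\sqrt\alpha\,\tau_n+\epsilon\alpha\big).
\]
For $n=\lceil2\ell(\alpha)\rceil$ and $\epsilon\le\alpha^{-2}$, the last two terms contribute $o(1)$ as $\alpha\to\infty$. Hence $J\ge e^{-K\ell(\alpha)}$. \qed

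\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

\subsection{Lower Bounds}

\emph{Step 1: two load laws.} By Lemma~\ref{lem:poly}, the function $v_i(u_0+\cdot)$ is at uniform distance at least $K^{-n}$, on $\cD$, from the polynomials of degree at most $n$ in $h(u_0+\cdot)$. The Hahn--Banach and Riesz theorems give a signed measure $\nu$ on $\cD$, of total variation $2$, that annihilates these polynomials and satisfies
\begin{equation}\label{eq:gap}
\int v_i(u_0+d)\,\nu(\mathrm dd)\ge K^{-n}.
\end{equation}
Since it annihilates constants, $\nu=\nu_+-\nu_-$ for probability measures $\nu_\pm$. For $0<t\le\frac12$ put
\[
\pi_\pm=(1-t)\delta_{d_0}+t\nu_\pm,\qquad u_\pm=u^*(\pi_\pm).
\]

\emph{Step 2: their set-points differ.} By \eqref{eq:lip}, both $x^*(\pi_\pm)$ lie within $Kt$ of $x^*(\delta_{d_0})$. For $t$ below a constant independent of $n$, both $u_\pm$ are therefore interior, and both lower multipliers at bus $i$ are positive. Then \eqref{eq:kkt} gives
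\[
\nabla C(u_\pm)=H^\top\lambda_\pm,\qquad \eta\lambda_{\pm,i}=v_{\min}-G_{\pi_\pm,i}(u_\pm).
\]
Put $\Delta=\|u_+-u_-\|$. As $H$ has rank $N$, the first equation implies $\|\lambda_+-\lambda_-\|\le K\Delta$. The second then implies
\[
t\int v_i(u_++d)\,\nu(\mathrm dd)=G_{\pi_+,i}(u_+)-G_{\pi_-,i}(u_+)\le K\Delta .
\]
By \eqref{eq:gap}, the left side is at least $t(K^{-n}-Kt)$. So there is a constant $K_1\ge2$ such that
\begin{equation}\label{eq:sep}
\Delta\ge tK_1^{-n}\quad\text{whenever }0<t\le K_1^{-n}.
\end{equation}

\emph{Step 3: their measurements are close in law.} Put $w(u,d)=h(u+d)-h(u+d_0)$. At set-point $u$, the density of $y-h(u+d_0)$ relative to the law of $\xi$ is
\[
1-t+t\int\Psi_{w(u,d)}\,\nu_\pm(\mathrm dd)\ge\tfrac12 .
\]
Bounding relative entropy by the $\chi^2$ divergence, the two laws of $y$ satisfy
\[
\mathrm{KL}(u)\le2t^2\Big\|\int\Psi_{w(u,d)}\,\nu(\mathrm dd)\Big\|_{L^2}^2 .
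\]
The measure $\nu$ annihilates $\Psi^n_{w(u_0,\cdot)}$, so at $u=u_0$ the norm is at most $2\tau_n$. Lipschitz continuity gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(u)\le Kt^2\big(\tau_n^2+\|u-u_0\|^2\big).
\end{equation}
If $\cS=\emptyset$, then $w(u,d)=d-d_0$ does not depend on $u$, and the last term can be dropped.

\emph{Step 4: testing.} Fix a controller. Let $\mathbb P_\pm$ be the laws of its history under $\pi_\pm$, and let $R$ be the larger of its two total errors. Suppose $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\frac12$. By Pinsker's inequality, the common part of $\mathbb P_+$ and $\mathbb P_-$ has mass at least $\frac12$. Since $\|u-u_+\|^2+\|u-u_-\|^2\ge\Delta^2/2$ for every $u$, we get
\begin{equation}\label{eq:test}
R\ge T\Delta^2/8 .
\end{equation}
Take $n=\lceil2\ell(T)\rceil$, so that $T\tau_n^2\to0$.

For (c), take $t=K_1^{-n}$. The chain rule gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le KT\tau_n^2\to0$. Then \eqref{eq:sep} and \eqref{eq:test} give $R\ge TK_1^{-4n}/8$, as required.

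For (b), we may assume $R\le\sqrt T$. The chain rule, \eqref{eq:kl} and $\|u_+-u_0\|\le Kt$ give
\[
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le Kt^2\big(T\tau_n^2+R+Tt^2\big).
\]
This is at most $\frac12$ for $t=c_1T^{-1/4}$ with a small constant $c_1$. For large $T$ we have $t\le K_1^{-n}$, and hence $R\ge c_1^2\sqrt T K_1^{-2n}/8$.

\subsection{Upper Bounds}

If $\cS=\cN$, or if $v$ is affine, then \eqref{eq:unb} supplies an unbiased estimator of bounded variance. Summing \eqref{eq:dim} gives $R_T\le K\ln T$. For (c), use \eqref{eq:good} with $\alpha=\sqrt T$ and sum \eqref{eq:dim}.

For (b), fix $m\in\cS$. Let $\mathcal Q$ be the finite set of polynomials in $h$ that occur in \eqref{eq:id} as $i$ ranges over $\cN$, and let $r_0$ be the largest order of differentiation. For $Q\in\mathcal Q$ put
\[
F_{\pi,Q}(u)=\int Q(h(u+d))\,\pi(\mathrm dd).
\]
The derivatives of any fixed order of these functions are bounded on $\cZ$, uniformly in $\pi$. Fix an integer $r>r_0+N$, on which constants may now depend. Put $\delta=T^{-1/(4r)}$ and $\cU=\cZ\cap\delta\mathbb Z^{2N}$, so that $|\cU|\le K\delta^{-2N}$.

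We use a standard sampling inequality. If the derivatives of order $r$ of $F$ are bounded by a constant and $\delta$ is small, then
\begin{equation}\label{eq:samp}
\max_{|a|\le r_0}\max_{\cZ}|\partial^aF|\le K\delta^{-r_0}\Big(\max_{\cU}|F|+\delta^r\Big).
\end{equation}
To prove it, fix $u\in\cZ$ and contract a ball in $\cZ$ towards $u$. By convexity, $\cU$ contains an $r\times\dots\times r$ block of grid points within distance $K\delta$ of $u$. On this block the Taylor polynomial of $F$ at $u$, of degree $r-1$, is bounded by $\max_\cU|F|+K\delta^r$. Rescaling by $\delta$ and Lagrange interpolation bound its derivatives at $u$.

The controller applies each $u\in\cU$ for $\lceil\sqrt T\rceil$ iterations and records the averages $\tilde F_Q(u)$ of $\widehat Q(y^k)$. Put
\[
\zeta(\pi')=\max_{Q\in\mathcal Q,\,u\in\cU}|\tilde F_Q(u)-F_{\pi',Q}(u)|.
\]
From a fixed weakly dense sequence of laws on $\cD$, it picks the first $\hat\pi$ that minimizes $\zeta$ to within $1/T$. It applies $u^*(\hat\pi)$ from then on.

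By \eqref{eq:unb} the averages are unbiased, so $\E\zeta(\pi)^2\le K|\cU|/\sqrt T$. On $\cU$ we have $|F_{\hat\pi,Q}-F_{\pi,Q}|\le2\zeta(\pi)+1/T$. Combining \eqref{eq:samp}, \eqref{eq:avg} and \eqref{eq:lip} gives
\[
\E\|u^*(\hat\pi)-u^*(\pi)\|^2\le K\delta^{-2r_0-2N}/\sqrt T .
\]
The first phase contributes at most $K|\cU|\sqrt T$. Hence $R_T\le KT^{1/2+(r_0+N)/(2r)}$, and $r$ may be taken arbitrarily large. \qed

\section{Proof of Theorem~\ref{th:id}}\label{ap:id}

Regard $V_j$ and $U_j:=\bar V_j$ as analytic functions on $\Omega$, with $V_0=U_0=1$. Since $V(\Omega)$ is open, the $2N$ functions with $j\in\cN$ are algebraically independent. Put
\[
\mathsf A=\mathbb C[z]=\mathbb C[s,\bar s],\quad\mathsf F=\mathbb C(z),\quad\mathsf E=\mathbb C(V,U).
\]
Both fields have transcendence degree $2N$, so $\mathsf E$ is a finite extension of $\mathsf F$. Every intermediate field is closed under $\partial_k=\partial/\partial z_k$, as one sees by differentiating minimal polynomials.

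Let $\mathsf M\subset\mathsf E$ consist of all finite sums $\sum_a\partial^a[P_a(z,v_m)]$ with complex polynomials $P_a$. It is closed under each $\partial_k$ and, by the Leibniz rule, under multiplication by $\mathsf A$. It suffices to show $v_i\in\mathsf M$, since we may then take real parts.

\subsection{One Magnitude Generates the Field}

We show that $\mathsf E':=\mathsf F(v_m)$ equals $\mathsf E$. The field $\mathsf E'$ is closed under conjugation and contains the Wirtinger derivatives $\omega_j=\partial v_m/\partial s_j$ and $\bar\omega_j=\partial v_m/\partial\bar s_j$. Put $\omega_0=0$. Differentiating $v_m=V_mU_m$ with respect to $U_j$ by the chain rule, and dividing by $V_j$, gives
\begin{equation}\label{eq:adj}
\sum_{l\sim j}c_{jl}\frac{V_l}{V_j}=\sum_{l\sim j}(\omega_j\bar\gamma_{jl}+\bar\omega_j\gamma_{jl})-\mathbf 1_{\{j=m\}},
\end{equation}
where $c_{jl}=\omega_l\bar\gamma_{jl}+\bar\omega_j\gamma_{jl}\in\mathsf E'$.

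Linearizing \eqref{eq:pf} at $z=0$ shows that $\bar\omega_j(0)$ is the total impedance of the lines shared by the paths from $0$ to $j$ and from $0$ to $m$. For $j\in\cN$ these include line $\{0,1\}$. So $\bar\omega_j(0)$ is nonzero, with argument in $[0,\pi/2)$. Admittances have argument in $(-\pi/2,0]$. Hence $\operatorname{Re}c_{jl}(0)>0$, and $c_{jl}\ne0$ in $\mathsf E'$.

Induction from the leaves in \eqref{eq:adj} now gives $V_{j^-}/V_j\in\mathsf E'$ for all $j\in\cN$. Thus $\mathsf E'$ contains every $V_j$ and its conjugate.

\subsection{The Voltage Products Are Integral}

Let $\mathsf B_0\supset\mathsf A$ be the algebra generated by $v_j=V_jU_j$, $W_j=V_jU_{j^-}$ and $\tilde W_j=U_jV_{j^-}$, for $j\in\cN$. We show that it is a finitely generated $\mathsf A$-module.

Treat these $3N$ quantities as independent complex unknowns, set $v_0=0$, and consider the homogeneous system
\begin{equation}\label{eq:hom}
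\begin{aligned}
\bar\gamma_j(v_j-W_j)+\textstyle\sum_{l:\,l^-=j}\bar\gamma_l(v_j-\tilde W_l)&=0,\\
\gamma_j(v_j-\tilde W_j)+\textstyle\sum_{l:\,l^-=j}\gamma_l(v_j-W_l)&=0,\\
W_j\tilde W_j-v_jv_{j^-}&=0 .
\end{aligned}
\end{equation}
We claim that for any solution and any $j\in\cN$ there is $\Gamma_j$ with $\operatorname{Re}\Gamma_j\ge0$ and
\[
\gamma_j(v_{j^-}-W_j)=\Gamma_jv_{j^-},\quad\bar\gamma_j(v_{j^-}-\tilde W_j)=\bar\Gamma_jv_{j^-}.
\]
Assume this for the children of $j$, and let $\Gamma$ be the sum of their $\Gamma_l$. Then $\varrho=1+\Gamma/\gamma_j$ is nonzero, and \eqref{eq:hom} gives
\[
W_j=\bar\varrho v_j,\qquad\tilde W_j=\varrho v_j,\qquad|\varrho|^2v_j^2=v_jv_{j^-}.
\]
If $v_j=0$, take $\Gamma_j=\gamma_j$. Otherwise $v_j=v_{j^-}/|\varrho|^2$, and we take $\Gamma_j=\gamma_j\Gamma/(\gamma_j+\Gamma)$. This number is zero or the reciprocal of $1/\gamma_j+1/\Gamma$, so its real part is nonnegative. The claim follows by induction.

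The same relations show that $v_{j^-}=0$ forces $v_j=W_j=\tilde W_j=0$. Thus \eqref{eq:hom} has only the zero solution.

By the Nullstellensatz, for some $D\ge2$ every monomial of degree $D$ in the unknowns is a homogeneous combination of the left sides of \eqref{eq:hom}. Evaluate such an identity in $\mathsf B_0$. By \eqref{eq:W}, the linear forms become $s_j,\bar s_j\in\mathsf A$. The quadratic forms become zero, except that $W_1\tilde W_1$ becomes $v_1$. Each monomial of degree $D$ is therefore an $\mathsf A$-linear combination of monomials of lower degree. So the monomials of degree below $D$ generate $\mathsf B_0$ over $\mathsf A$.

\subsection{Embedding in a Polynomial Ring}

The generators of $\mathsf B_0$ are monomials in $(V,U)$. Let $\mathcal C\subset\mathbb R_+^{2N}$ be the cone spanned by their exponents, and let $\mathsf B\supset\mathsf B_0$ be the span of the monomials with exponent in $\mathcal C\cap\mathbb Z^{2N}$. Each such monomial has a power in $\mathsf B_0$, so the ring $\mathsf B$ is integral over $\mathsf A$. Because $\mathsf A$ is integrally closed, the trace $\Tr:\mathsf E\to\mathsf F$ maps $\mathsf B$ into $\mathsf A$.

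The relations $V_j=W_j/U_{j^-}$ and $U_j=\tilde W_j/V_{j^-}$ show that $\mathsf B$ has fraction field $\mathsf E$. Its $\mathsf F$-span is a finite-dimensional domain over $\mathsf F$, hence a field, and so equals $\mathsf E$.

Following \cite{hochster}, write $\mathcal C=\{a:\Lambda a\ge0\}$ for an integer matrix $\Lambda$. This matrix is injective because $\mathcal C$ contains no line. Let $\mathsf R=\mathbb C[t]$ have one variable $t_l$ for each row of $\Lambda$. Sending the monomial with exponent $a$ to $t^{\Lambda a}$ embeds $\mathsf B$ in $\mathsf R$.

Define $\Pi:\mathsf R\to\mathsf B$ by keeping the monomials with exponent in the group $\Lambda\mathbb Z^{2N}$ and deleting the others. Then $\Pi$ is $\mathsf B$-linear and is the identity on $\mathsf B$.

\subsection{Removing the Denominators}

Choose an $\mathsf F$-basis $(b_j)$ of $\mathsf E$ inside $\mathsf B$, and let $(b_j^*)$ be the dual basis for the trace form. The element
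\[
\iota=\sum_jb_j\otimes b_j^*\in\mathsf B\otimes_{\mathsf A}\mathsf E=\mathsf E\otimes_{\mathsf F}\mathsf E
\]
is idempotent. Indeed, the pairs $(\sigma,\sigma')$ of $\mathsf F$-embeddings of $\mathsf E$ into an algebraic closure separate the elements of this ring, and duality gives $\sum_j\sigma(b_j)\sigma'(b_j^*)=\mathbf 1_{\{\sigma=\sigma'\}}$. We also write $\iota$ for its image in the commutative ring $\mathsf R\otimes_{\mathsf A}\mathsf E$.

Each $z_k$ lies in $\mathsf R$. The formula
\[
D_l(\varphi\otimes\psi)=\frac{\partial\varphi}{\partial t_l}\otimes\psi+\sum_k\varphi\frac{\partial z_k}{\partial t_l}\otimes\partial_k\psi
\]
defines a derivation of $\mathsf R\otimes_{\mathbb C}\mathsf E$ that annihilates every $z_k\otimes1-1\otimes z_k$. It therefore descends to $\mathsf R\otimes_{\mathsf A}\mathsf E$. From $\iota^2=\iota$ we get $(1-2\iota)D_l\iota=0$ and $(1-2\iota)^2=1$. Hence $D_l\iota=0$.

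Let $\mathsf M'$ be the span in $\mathsf R\otimes_{\mathsf A}\mathsf E$ of the elements $\varphi\otimes\psi$ with $\psi\in\mathsf M$. It is closed under each $D_l$ and under multiplication by $\mathsf R$. Consider the ideal
\[
\mathsf I=\{\varphi\in\mathsf R:(\varphi\otimes1)\iota\in\mathsf M'\}.
\]
Since $\mathsf E=\mathsf F[v_m]$, some nonzero element of $\mathsf A$ multiplies every $b_j^*$ into $\mathsf A[v_m]\subset\mathsf M$. Thus $\mathsf I\ne0$. Since $D_l\iota=0$, the ideal $\mathsf I$ is closed under every $\partial/\partial t_l$. Differentiating a nonzero member down to a nonzero constant gives $1\in\mathsf I$, that is, $\iota\in\mathsf M'$.

Finally, $\varphi\mapsto\Tr(v_i\Pi\varphi)$ is an $\mathsf A$-linear map from $\mathsf R$ to $\mathsf A$. Hence $\varphi\otimes\psi\mapsto\Tr(v_i\Pi\varphi)\,\psi$ is well defined and maps $\mathsf M'$ into $\mathsf M$. It sends $\iota$ to $\sum_j\Tr(v_ib_j)b_j^*=v_i$. Therefore $v_i\in\mathsf M$. \qed

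\end{document}
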